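# Optimal Prediction Rates in Varying-Coefficient Functional Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate of the conditional prediction error, at a point $z$, in the varying-coefficient functional linear model. Curves and responses are bounded and fully observed. Near $z$, the covariate $Z\in\mathbb R^d$ has a density bounded above and below, and the conditional moments have Hölder smoothness $\tau\in(0,2]$. The slope at $z$ has smoothness $p\ge0$ in a given basis, and the tail sums of the conditional eigenvalues are $O(K^{1-b})$, which is no restriction for $b=1$. With $s=\tau/d$, the rate is $n^{-\gamma}$, where $\gamma=s/\{s+1+(s-p)_+/(2p+b)\}$, multiplied by $\log n$ exactly when $s=p$. It is attained by a closed-form estimator which uses different windows in different directions. For $p>0$, every estimator which pools the data of one deterministic window loses a power of $n$. We also prove almost sure rates, including for a rule which needs the slope and eigenvalue classes but not $\tau$.

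**Short title:** Optimal Rates for Varying-Coefficient Functional Regression

**Keywords:** Conditional Covariance Operator, Ill-Posed Problem, Minimax Rate, Nearest Neighbors, Penalization.

## 1 Introduction

Linear regression of a scalar on a curve is well understood when the slope is common to all individuals. Optimal rates can be found in Cai and Hall (2006), Hall and Horowitz (2007), Crambes, Kneip and Sarda (2009), Cai and Yuan (2012) and, for discretized curves, Yan and Yao (2026). Much less is known when the slope depends on another variable, as in the model of Cardot and Sarda (2008),
$$Y=a(Z)+\int_0^1\alpha(Z,t)X(t)\,dt+\varepsilon,\qquad \mathbb E(\varepsilon|Z)=0,\quad \mathbb E(X\varepsilon|Z)=0.\tag{1}$$
Here $X$ takes values in $H=L^2([0,1])$, and we allow $Z\in\mathbb R^d$.

Fix $z$, write $\alpha_z=\alpha(z,\cdot)$, and let $\Gamma_z$ be the covariance operator of $X$ given $Z=z$. We observe $n$ independent copies of $(X,Z,Y)$ and measure the error of an estimate $(\widehat a,\widehat\alpha)$ by
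$$\mathcal L=\mathbb E\Big[\big(\widehat a-a(z)+\langle\widehat\alpha-\alpha_z,X\rangle\big)^2\,\Big|\,Z=z\Big],$$
the expectation being over a new curve $X$. This dominates $\|\widehat\alpha-\alpha_z\|_z^2$, where $\|\beta\|_z^2=\langle\Gamma_z\beta,\beta\rangle$.

For bounded variables with Hölder conditional moments, Theorem 2.1 of Cardot and Sarda (2008) states that $\|\widehat\alpha-\alpha_z\|_z\to0$ for two estimators. Convergence is almost sure for conditional principal components regression, provided the tuning is matched to the unknown eigenvalues and their gaps. It is in probability for local penalized splines, provided $\alpha_z$ is smooth. Wu, Fan and Müller (2010) proved consistency for sparsely observed curves and functional responses, with twice differentiable moments. They remark that rates can be derived from unconditional ones by substituting the size of a bin for $n$. Matsui (2021) treats variable selection. To our knowledge, the optimal rate under regularity conditions on the moments was not known.

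We obtain this rate with a new estimator, for bounded, fully observed data and moments of smoothness $\tau\le2$. We assume no eigenvalue gap, no lower bound on the eigenvalues, no link between the eigenfunctions and the slope, and no regularity of $u\mapsto\alpha_u$.

As an example, take a scalar $Z$, Lipschitz moments, a slope with two bounded derivatives and no condition on the eigenvalues. The bound in the spline proof of Cardot and Sarda is never smaller than $n^{-1/3}$. We show that pooling the data of one deterministic window cannot beat $n^{-5/11}$, whereas the minimax rate is $n^{-1/2}$.

Section 2 defines the estimator and states its optimality. Section 3 deals with computation and the choice of the smoothing parameter, and Section 4 with the limits of the results. The precise assumptions and all proofs are in the Appendix.

## 2 Estimation of the functional coefficient

Let $(e_k)_{k\ge1}$ be an orthonormal basis of $H$. For $p\ge0$ and $R\ge1$, put
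$$\mathcal A(p,R)=\Big\{\alpha\in H:\ \sum_{k\ge K}\langle\alpha,e_k\rangle^2\le R^2K^{-2p}\ \text{ for all }K\ge1\Big\}.$$
For $p=0$ this is a ball of $H$. For $p>0$ and the Legendre basis, Jackson's inequality shows that every Hölder ball of order $p$ lies in some $\mathcal A(p,R)$.

To include the intercept we work in $G=\mathbb R\times H$, with basis $f_1=(1,0)$, $f_{k+1}=(0,e_k)$, and write $(f\otimes g)\beta=\langle g,\beta\rangle f$. Set
$$U=(1,X)/\sqrt2,\qquad\theta=\sqrt2\,(a(z),\alpha_z),\qquad M_u=\mathbb E(U\otimes U|Z=u),\qquad m_u=\mathbb E(UY|Z=u).$$
With $M=M_z$ and $m=m_z$, model (1) gives $M\theta=m$. The error of $\beta\in G$ is $\mathcal L(\beta)=\langle M(\beta-\theta),\beta-\theta\rangle$.

### 2.1 A penalized pilot operator

The construction depends on $p\ge0$, an eigenvalue exponent $b\ge1$, a smoothing parameter $\ell\in(0,1/2]$ and a factor $\nu\ge1$. Let $J$ be the least integer with $2^{J(2p+b)}\ge1/\ell$. For $0\le j\le J$ define
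$$w_j=\frac1{(1+j)^2}+\frac1{(1+J-j)^2}+\frac1{1+J},\qquad q_j=\sum_{i\le j}4^{pi}w_i,\qquad N_j=\Big\lceil\frac{\nu2^j}{\ell w_j}\Big\rceil .$$
Thus $w_j\le3$, $w_0\ge1$, $w_J\ge1$ and $\sum_jw_j\le5$. The penalty operator is
$$A=\sum_{j=0}^J4^{pj}w_jQ_j,$$
where $Q_j$ projects onto the closed span of $\{f_k:k\ge2^j\}$. In the order of self-adjoint operators, $I\preceq A\preceq q_JI$.

Split the sample according to the parity of the index, and order each half by increasing $|Z_i-z|$. Let $N_*=N_0$ if $p>0$ and $N_*=N_J$ if $p=0$. From the first half compute
$$\widehat M=\frac1{N_*}\sum_{i\le N_*}U_i\otimes U_i,\qquad S=\widehat M+\ell A .$$
Let $\Pi_j$ be the spectral projection of $S$ on $[\ell q_j,\ell q_{j+1})$, with $q_{J+1}=\infty$. These projections sum to $I$. For $j<J$ we have $\operatorname{rank}\Pi_j<2^{j+1}$, because $\langle S\beta,\beta\rangle\ge\ell q_{j+1}\|\beta\|^2$ on the range of $Q_{j+1}$.

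### 2.2 Penalized local estimation with several windows

Let $(v_{ij})_{i\le N_j}$ be the local linear weights of the $N_j$ nearest neighbors, that is, the solution of least Euclidean norm of
$$\sum_iv_{ij}=1,\qquad\sum_iv_{ij}(Z_i-z)=0.$$
If there is no solution, or if some $|v_{ij}|>1$, take $v_{ij}=1/N_j$. Put $v_{ij}=0$ for $i>N_j$. From the second half of the sample compute
$$W_i=\sum_{j=0}^Jv_{ij}\Pi_j,\qquad\widetilde M=\sum_i(W_iU_i)\otimes U_i,\qquad\widetilde m=\sum_iW_iU_iY_i .$$
Our estimator is
$$\widehat\theta=\arg\min_{\beta\in G}\big\{\mathcal R_\ell(\beta)+\ell\langle A\beta,\beta\rangle\big\},\qquad\mathcal R_\ell(\beta)=\|S^{-1/2}(\widetilde m-\widetilde M\beta)\|^2.\tag{2}$$
It is defined when $\max_jN_j<\lfloor n/2\rfloor$, which holds for large $n$ in all the results below.

The weights $W_i$ are operators rather than numbers. Directions in which $S$ is small amplify the smoothing bias, but there are few of them, so a narrow window costs little variance. The other directions are numerous, but they tolerate a wide window. Fan and Zhang (1999) used several bandwidths in a finite-dimensional varying-coefficient model whose coefficients differ in smoothness. Here all moments have the same smoothness, and the directions are estimated.

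### 2.3 Some optimality properties

Let $\mathcal P$ be the class of laws satisfying (1) and assumptions (H.1)–(H.5) of the Appendix. In brief:

- $\|X\|$ and $|Y|$ are at most one;
- the density of $Z$ is bounded above and below near $z$;
- the conditional moments have smoothness $\tau\in(0,2]$ at $z$;
- $\alpha_z\in\mathcal A(p,R)$;
- near $z$, the eigenvalues of $\Gamma_u$ satisfy $\sum_{k>K}\lambda_k(u)\le RK^{1-b}$.

The last condition is automatic for $b=1$. Put $s=\tau/d$ and
$$\gamma=\frac{s}{s+1+\dfrac{(s-p)_+}{2p+b}},\qquad\psi(n)=\begin{cases}n^{-\gamma},&s\ne p,\\ n^{-\gamma}\log n,&s=p.\end{cases}$$

**Theorem 2.1** *Take $\nu=1$ and $\ell=\psi(n)$. There are constants $c,C>0$, depending only on the parameters of $\mathcal P$, such that for large $n$*
$$c\,\psi(n)\ \le\ \inf_{\widetilde\alpha}\sup_{\mathcal P}\mathbb E\|\widetilde\alpha-\alpha_z\|_z^2\ \le\ \sup_{\mathcal P}\mathbb E\,\mathcal L(\widehat\theta)\ \le\ C\,\psi(n),$$
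*where the infimum is over all estimators. The lower bound holds even for mutually independent $X$, $Z$ and $\varepsilon$. If $p>0$ and $s\neq p$, the minimax rate is unchanged when $\mathcal A(p,R)$ is replaced by a Hölder ball of order $p$.*

Once $p>s$, the rate is $n^{-\tau/(\tau+d)}$, and neither a larger $p$ nor a larger $b$ improves it. The formal limit of $\gamma$ as $s\to\infty$ is $(2p+b)/(2p+b+1)$. This is the exponent of Crambes, Kneip and Sarda (2009) for the model without covariate.

We turn to almost sure convergence. From now on $\nu_n=\log n\,\log\log n$.

**Theorem 2.2** *Take $\nu=\nu_n$ and any sequence $\ell=\ell_n\in[\psi(n/\nu_n),1/2]$. For every law in $\mathcal P$,*
$$\mathcal L(\widehat\theta)=O(\ell_n)\quad a.s.$$
*In particular, the single choice $p=0$, $b=1$, $\ell_n=1/\log n$ is strongly consistent whenever (H.1)–(H.3) hold for some $\tau$ and $\alpha_z\in H$.*

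The next result shows that pooling one window is not enough. It also shows that the formula for $\gamma$ cannot be extended in general beyond $\tau=2$.

**Proposition 2.3** *(a) Let $h_n>0$ be deterministic, and let $\widetilde\alpha$ depend only on the pairs $(X_i,Y_i)$ with $|Z_i-z|\le h_n$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widetilde\alpha-\alpha_z\|_z^2\ge c\,n^{-\gamma_0},\qquad\gamma_0=\frac s{s+1+s/(2p+b)},$$
*and $\gamma_0<\gamma$ whenever $p>0$.*

*(b) Let $d=1$. The minimax risk is at least $c\,n^{-2/3}$ even over the laws of $\mathcal P$ whose conditional moments are polynomials of degree at most two in the covariate.*

Part (a) covers both estimators of Cardot and Sarda when they use the uniform kernel and a common deterministic bandwidth, however their other parameters are chosen. By part (b) and Theorem 2.1, for $d=1$ and $p>2$, derivatives of the moments beyond the second bring no gain.

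## 3 Some comments on practical implementation

### 3.1 Computation

The solution of (2) is
$$\widehat\theta=(\widetilde M^*S^{-1}\widetilde M+\ell A)^{-1}\widetilde M^*S^{-1}\widetilde m.$$
The span of $f_1,\dots,f_{2^J-1},U_1,\dots,U_n$ is invariant under all these operators. One therefore needs one matrix diagonalization and one linear system, in dimension less than $n+2^J$. The radius $R$ is not used.

### 3.2 Choosing a value for the smoothing parameter

The exponent $\tau$ enters the estimator only through $\ell$. When $p$, $b$ and $R$ are given, $\ell$ can be selected by intersecting confidence sets, following Lepski (1990) and Goldenshluger and Nemirovski (1997).

Take $\nu=\nu_n$, and let $\Lambda_n$ be the set of $\ell\in\{2^{-1},2^{-2},\dots\}$ for which (2) is defined. Put
$$\Theta=\{\sqrt2(a,\alpha):|a|\le1+R,\ \alpha\in\mathcal A(p,R)\},\qquad\mathcal C_\ell=\{\beta\in\Theta:\mathcal R_\ell(\beta)\le\ell\}.$$
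Let $\widehat\ell$ be the least element of $\Lambda_n$ for which the closed convex set $\bigcap_{\ell\in\Lambda_n,\,\ell\ge\widehat\ell}\mathcal C_\ell$ is nonempty. Let $\check\theta$ be the element of least norm of this set, with $\check\theta=0$ if there is no such $\widehat\ell$.

**Theorem 3.1** *For every $\tau\in(0,2]$ and every law in the corresponding class $\mathcal P$,*
$$\mathcal L(\check\theta)=O\big(\psi(n/\nu_n)\big)\quad a.s.$$
*If (H.3) is replaced by mere continuity of the conditional moments at $z$, then $\mathcal L(\check\theta)\to0$ a.s.*

Strong consistency is thus available with Hölder moments and no known bound on the slope (Theorem 2.2). It is also available with continuous moments and a known bound (Theorem 3.1). One cannot give up both.

**Proposition 3.2** *No sequence of estimators satisfies $\|\widetilde\alpha-\alpha_z\|_z\to0$ in probability for all laws obeying (1), (H.1) and (H.2) with continuous conditional moments and $\alpha_z\in H$.*

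## 4 Concluding remarks

Theorem 2.1 is a worst-case statement. Its least favorable laws depend on $n$, and their slopes change quickly in directions of small variance. Regularity of the moments permits this. An additional smoothness assumption on $u\mapsto\alpha_u$ defines a different problem.

Cardot and Sarda allow four different exponents for the four moments. Our upper bounds apply with the smallest one. The lower bound of Theorem 2.1 perturbs only $\mathbb E(XY|Z)$, so it is sharp whenever that moment is the least regular.

We have not treated discretized or unbounded curves, or adaptation to $p$ and $b$. We do not claim that the factor $\nu_n$ in the almost sure rates is optimal.

## Appendix: proofs

### Assumptions and preliminary results

Let $\mathcal B$ be the closed unit ball centered at $z$. Fix conditional laws given $Z=u$ for all $u\in\mathcal B$, and let
$$F(u)=\mathbb E\big((Y,\,X,\,X\otimes X,\,XY)\,\big|\,Z=u\big)\in\mathbb R\times H\times L^2([0,1]^2)\times H.$$
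For a linear map $F'$ from $\mathbb R^d$ to this space, set
$$\omega(h)=\sup_{|u-z|\le h}\|F(u)-F(z)-F'(u-z)\|.$$
With constants $L,R\ge1$, the assumptions are the following.

(H.1) $\|X\|\le1$ and $|Y|\le1$.

(H.2) On $\mathcal B$, the law of $Z$ has a density between $1/L$ and $L$ with respect to the uniform probability on $\mathcal B$.

(H.3) For some $F'$, $\omega(h)\le Lh^\tau$ for all $h\le1$.

(H.4) $\alpha_z\in\mathcal A(p,R)$.

(H.5) $\sum_{k>K}\lambda_k(u)\le RK^{1-b}$ for all $K\ge1$ and $u\in\mathcal B$.

After rescaling, the first four assumptions of Cardot and Sarda imply (H.1)–(H.3) with $F'=0$. Below, $c$ and $C$ denote positive constants depending at most on $d,\tau,p,b,L,R$. Norms of operators are operator norms unless stated otherwise.

We use two published inequalities.

**(T)** (Tropp, 2012, Corollary 3.3, iterated.) For a fixed symmetric matrix $D$ and independent bounded symmetric random matrices $D_i$,
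$$\mathbb E\operatorname{tr}\exp\Big(D+\sum_iD_i\Big)\le\operatorname{tr}\exp\Big(D+\sum_i\log\mathbb Ee^{D_i}\Big).$$

**(P)** (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Let $\Xi_i$ be independent centered variables in a separable Hilbert space, with $\|\Xi_i\|\le a$ and $\sum_i\mathbb E\|\Xi_i\|^2\le V$. Then $\|\sum_i\Xi_i\|\le\sqrt{2Vx}+ax$ with probability at least $1-2e^{-x}$.

By (1), (H.1) and (H.4) we have $\theta\in\Theta$. Every $\beta\in\Theta$ satisfies $\|Q_j\beta\|^2\le C4^{-pj}$, so
$$\|\beta\|^2\le\langle A\beta,\beta\rangle\le C\sum_jw_j\le C,\qquad\beta\in\Theta.\tag{3}$$

In the next three lemmas we assume (H.1), (H.2), (H.5) and $12L\max_jN_j\le n$, but not (H.3). We write $M_i=M_{Z_i}$, $m_i=m_{Z_i}$ and
$$\omega_j=\omega\big((12LN_j/n)^{1/d}\big),\qquad B=\max_{0\le j\le J}\frac{\omega_j}{\ell\,2^{pj}w_j}.$$

**Lemma A.1** *There is an event $\Omega$, determined by the $Z_i$, with $\mathbb P(\Omega^c)\le Ce^{-c\nu/\ell}$, on which the following holds in each half of the sample. For all $j$ and all $i\le N_j$, we have $Z_i\in\mathcal B$ and*
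$$|v_{ij}|\le C/N_j,\qquad M_i\preceq2M+C\omega_jI,\tag{4}$$
$$\Big\|\sum_iv_{ij}M_i-M\Big\|+\Big\|\sum_iv_{ij}m_i-m\Big\|\le C\omega_j.\tag{5}$$

*Proof.* We may assume that $\nu/\ell$ is large, since otherwise $\Omega$ can be taken empty. Let $N=N_j$ and $h=(12LN/n)^{1/d}$. The number of points of one half within distance $h$ of $z$ is binomial with mean at least $4N$. Hence the distance $r$ to the $(N+1)$-th neighbor is at most $h$ with probability at least $1-e^{-N}$.

Given $r\le h$, the $N$ nearest points, taken in random order, are independent and identically distributed. The density of $(Z_i-z)/r$ is at least $L^{-2}$ times the uniform density on the unit ball. So the bounded vectors $\mathbf x_i=(1,(Z_i-z)/r)$ satisfy $\mathbb E\,\mathbf x_i\mathbf x_i^\top\succeq cI$.

By Hoeffding's inequality applied to each entry, $\mathbf G=N^{-1}\sum_i\mathbf x_i\mathbf x_i^\top\succeq cI/2$ with probability at least $1-Ce^{-cN}$. Then $v_{ij}=N^{-1}\mathbf x_i^\top\mathbf G^{-1}(1,0,\dots,0)^\top$ is bounded by $C/N$. Since $N_j\ge2^j\nu/(3\ell)$, the exceptional probabilities sum to at most $Ce^{-c\nu/\ell}$.

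The pair $(M_u,m_u)$ is a continuous affine function of $F(u)$, and the weights reproduce affine functions of $u$. This gives (5). For $|u-z|\le h$, the linear terms cancel in $M_u+M_{2z-u}$, so this sum is at most $2M+C\omega_jI$. As $M_{2z-u}\succeq0$, the second part of (4) follows. ∎

Let $\kappa\ge1$ be the least number such that
$$M\preceq\kappa S\qquad\text{and}\qquad S\preceq\kappa(M+\ell A).$$
For $p>0$ and $\nu=1$, the pilot uses only about $1/\ell$ observations, so the usual matrix Chernoff bound would lose a logarithm. We avoid this by keeping the penalty inside the trace exponential. The ambient dimension is removed by a subtraction in the spirit of Minsker (2017).

**Lemma A.2** *On $\Omega$, conditionally on the $Z_i$, and for $x>0$, we have $\kappa\le C(1+B+x/\nu)$ with probability at least $1-Ce^{-x}$.*

*Proof.* Work in the first half. Write $N=N_*$, $\eta=N\ell$ and $P_i=U_i\otimes U_i$, and note that $\eta\ge\nu/3$. Consider
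$$D_+=\sum_{i\le N}(P_i-2M_i)-\eta A,\qquad D_-=\sum_{i\le N}(M_i/2-P_i)-\eta A.$$
Compress all operators to the span of $f_1,\dots,f_K$, with $K\ge2^J$. Since $0\preceq P_i\preceq I$, we have $e^{P_i}\preceq I+2P_i$ and $e^{-P_i}\preceq I-P_i/2$. Operator monotonicity of the logarithm gives $\log\mathbb Ee^{P_i}\preceq2M_i$ and $\log\mathbb Ee^{-P_i}\preceq-M_i/2$. By (T),
$$\mathbb E\operatorname{tr}e^{D_\pm}\le\operatorname{tr}e^{-\eta A}\le\sum_{j<J}2^je^{-\eta q_j}+Ke^{-\eta q_J}.$$

On the other hand, $D_\pm\succeq-\eta q_JI-E_\pm$, where $E_+=2\sum_iM_i$ and $E_-=\sum_iP_i$ are nonnegative with trace at most $2N$. Apply Weyl's monotonicity theorem and $e^{-u}\ge1-u$ to all eigenvalues of $D_\pm$ except the largest. This gives
$$\operatorname{tr}e^{D_\pm}\ge e^{\lambda_{\max}(D_\pm)}+(K-1-2N)e^{-\eta q_J}.$$
The terms in $K$ cancel, and
$$\mathbb Ee^{\lambda_{\max}(D_\pm)}\le\sum_{j<J}2^je^{-\eta q_j}+(2\eta/\ell+1)e^{-\eta q_J}.\tag{6}$$

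The right side of (6) is at most $C$. For $p>0$, use $\eta\ge1/3$, $q_j\ge4^{pj}(1+j)^{-2}$ and $q_J\ge\ell^{-2p/(2p+b)}$. For $p=0$, use $q_j\ge1$ and $3\eta\ge2^J\ge\ell^{-1/b}$.

Let $K\to\infty$ by monotone convergence. Markov's inequality gives $D_\pm\preceq xI$ on $G$ with probability at least $1-Ce^{-x}$. With $\overline M=N^{-1}\sum_{i\le N}M_i$, this implies
$$\widehat M\preceq2\overline M+(1+3x/\nu)\ell A,\qquad\overline M\preceq2\widehat M+2(1+3x/\nu)\ell A.$$
For the index $j$ that defines $N_*$ we have $\omega_j\le3B\ell$. Hence (4) and (5) give $\overline M\preceq2M+CB\ell I$ and $M\preceq C\overline M+CB\ell I$. Combining these four inequalities proves the lemma. ∎

Define
$$\zeta=\|S^{-1/2}(\widetilde m-m)\|+\|S^{-1/2}(\widetilde M-M)\|,\qquad y=B+\sqrt{x/\nu}+x/\nu .$$

**Lemma A.3** *On $\Omega$, conditionally on the $Z_i$, and for $x>0$, we have with probability at least $1-Ce^{-x}$*
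$$\kappa\le C(1+y),\qquad\zeta\le C\sqrt\ell\,y.$$

*Proof.* Condition also on the first half of the sample. This fixes $S$, $\kappa$ and the $W_i$. The $\Pi_j$ are mutually orthogonal, commute with $S$, and satisfy $\|S^{-1/2}\Pi_j\|^2\le1/(\ell q_j)$.

*Bias.* We have $\mathbb E\widetilde M-M=\sum_j\Pi_j(\sum_iv_{ij}M_i-M)$. By (5) and $q_j\ge4^{pj}w_j$,
$$\|S^{-1/2}(\mathbb E\widetilde M-M)\|^2\le C\sum_j\frac{\omega_j^2}{\ell q_j}\le CB^2\ell\sum_jw_j\le CB^2\ell .$$
The same bound holds for $\widetilde m$.

*Traces.* For $i\le N_j$ let $T_{ij}=\Pi_jS^{-1/2}M_iS^{-1/2}\Pi_j$. By (4),
$$\|T_{ij}\|\le2\kappa+C\omega_j/(\ell q_j)\le C(\kappa+B).$$
We claim that
$$\operatorname{tr}T_{ij}\le C2^j(\kappa+B).\tag{7}$$
For $j<J$ this follows from the bound on the rank of $\Pi_j$.

For $j=J$, note that $M_i$ is the sum of a nonnegative rank-one operator and of $\Gamma_{Z_i}/2$ acting on $H$. By (H.5), it is therefore the sum of two nonnegative operators, one of rank at most $2^J+1$ and one of trace at most $R2^{J(1-b)}$. The first contributes at most $(2^J+1)\|T_{iJ}\|$ to $\operatorname{tr}T_{iJ}$. The second contributes at most $R2^{J(1-b)}/(\ell q_J)\le R2^J$, because $\ell q_J\ge\ell4^{pJ}\ge2^{-Jb}$. This proves (7).

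*Fluctuations.* Let $\Xi_i$ be the centered version of $(S^{-1/2}W_iU_i)\otimes(Y_i,U_i)$, a Hilbert–Schmidt operator from $\mathbb R\times G$ to $G$. In Hilbert–Schmidt norm, (4) and (7) give
$$\|\Xi_i\|\le C\max_j\frac1{N_j\sqrt{\ell q_j}}\le\frac{C\sqrt\ell}\nu,$$
$$\sum_i\mathbb E\|\Xi_i\|^2\le2\sum_j\sum_{i\le N_j}v_{ij}^2\operatorname{tr}T_{ij}\le C(\kappa+B)\sum_j\frac{2^j}{N_j}\le\frac{C(\kappa+B)\ell}\nu .$$
By (P) and the bias bound, with probability at least $1-2e^{-x}$,
$$\zeta\le C\sqrt\ell\,\Big(B+\sqrt{(\kappa+B)x/\nu}+x/\nu\Big).$$
Inserting the bound of Lemma A.2 completes the proof. ∎

### Asymptotic properties of the penalized estimator

We begin with a deterministic inequality. For $\beta\in G$ let $\delta=\beta-\theta$ and $E=\|S^{-1/2}M\delta\|$. Since $M\theta=m$,
$$\big|E-\mathcal R_\ell(\beta)^{1/2}\big|\le\zeta(1+\|\beta\|).\tag{8}$$
Moreover,
$$\mathcal L(\beta)\le E\,\|S^{1/2}\delta\|\le E\sqrt{\kappa\big(\mathcal L(\beta)+\ell\langle A\delta,\delta\rangle\big)}\le\tfrac12\kappa E^2+\tfrac12\mathcal L(\beta)+\tfrac12\ell\langle A\delta,\delta\rangle .$$
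Therefore
$$\mathcal L(\beta)\le2\kappa\big\{\mathcal R_\ell(\beta)+\zeta^2(1+\|\beta\|)^2\big\}+\ell\langle A\delta,\delta\rangle.\tag{9}$$

Taking $\beta=\theta$ in (8) gives $\mathcal R_\ell(\theta)\le C\zeta^2$. By (2) and (3),
$$\mathcal R_\ell(\widehat\theta)+\ell\langle A\widehat\theta,\widehat\theta\rangle\le C(\zeta^2+\ell).$$
In particular $\|\widehat\theta\|^2\le C(1+\zeta^2/\ell)$. On the event of Lemma A.3, inequality (9) then yields
$$\mathcal L(\widehat\theta)\le C\kappa\ell(1+\zeta^2/\ell)^2\le C\ell(1+y)^5.\tag{10}$$

We next bound the windows and $B$. Suppose that $n/\nu\to\infty$ and $\psi(n/\nu)\le\ell\le1/2$. We have
$$N_j\le\frac{3\nu2^j}{\ell w_j}\le\frac{C\nu2^J}\ell\le C\nu\,\ell^{-1-1/(2p+b)}.$$
Since $1+1/(2p+b)<1/\gamma$, it follows that $\max_jN_j=o(n)$ uniformly in $\ell$. The lemmas therefore apply for large $n$. Under (H.3),
$$B^{1/s}\le C\,\frac\nu n\,\ell^{-1-1/s}\max_{j\le J}\ 2^{j(1-p/s)}w_j^{-1-1/s}.$$
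Each term of $w_j$ handles one case.

- If $s<p$, then $w_j\ge(1+j)^{-2}$ bounds the maximum by $C$.
- If $s=p$, then $w_j\ge(1+J)^{-1}$ bounds it by $C\{\log(n/\nu)\}^{1+1/s}$.
- If $s>p$, then $w_j\ge(1+J-j)^{-2}$ bounds it by $C2^{J(1-p/s)}\le C\ell^{-(s-p)/\{s(2p+b)\}}$.

In all three cases,
$$B\le C\big(\psi(n/\nu)/\ell\big)^{s/\gamma}.\tag{11}$$

*Upper bound in Theorem 2.1.* Here $\nu=1$ and $B\le C$. Integrating the tail bound (10) in $x$ gives $\mathbb E[\mathcal L(\widehat\theta)\mathbf 1_\Omega]\le C\ell$.

Since $|v_{ij}|\le1$ in all cases, we always have $\|\widehat\theta\|^2\le\mathcal R_\ell(0)/\ell\le(J+1)n^2/\ell^2$. The loss is thus bounded by a power of $n$, while $\mathbb P(\Omega^c)\le Ce^{-c/\psi(n)}$. So $\Omega^c$ contributes $o(\ell)$. The upper bound for Hölder balls follows by taking the Legendre basis. ∎

*Proof of Theorem 2.2.* Take $x=3\log n$. By (11), $y\le C$. By (10), $\mathcal L(\widehat\theta)\le C\ell_n$ outside an event of probability at most $Cn^{-3}+Ce^{-c\nu_n}$. These probabilities are summable, and the Borel–Cantelli lemma applies.

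For the last assertion, any law as described belongs to $\mathcal P$ with $p=0$, $b=1$ and $R=\max(1,\|\alpha_z\|)$. Whatever $\tau$ is, $1/\log n\ge\psi(n/\nu_n)$ for large $n$. ∎

### Asymptotic properties of the data-driven estimator

*Proof of Theorem 3.1.* Let $\ell_*$ be the least number of the form $2^{-i}$ with $\ell_*\ge C_*\psi(n/\nu_n)$, where $C_*\geq 1$ is a constant chosen below. For large $n$, all numbers of this form in $[\ell_*,1/2]$ belong to $\Lambda_n$. Apply Lemmas A.1 and A.3 with $x=3\log n$ to each of these $O(\log n)$ values. The exceptional probabilities are summable in $n$. So almost surely, for large $n$ and all these $\ell$,
$$\mathcal R_\ell(\theta)\le C\zeta^2\le C\ell\,(B+o(1))^2 .$$

By (11), we can choose $C_*$ so large that the right side is at most $\ell$. Then $\theta\in\mathcal C_\ell$ for all $\ell\ge\ell_*$ in $\Lambda_n$. Consequently $\widehat\ell\le\ell_*$ and $\check\theta\in\mathcal C_{\ell_*}$. Inequalities (3) and (9), used at $\ell_*$, give $\mathcal L(\check\theta)\le C\ell_*$.

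If $F$ is only continuous at $z$, take $F'=0$ and fix $\ell_*=2^{-i}$. For the finitely many $\ell\ge\ell_*$ we have $N_j=O(\nu_n)$, and hence $B\to0$. The same argument gives $\limsup_n\mathcal L(\check\theta)\le C\ell_*$ almost surely, with $C$ independent of $i$. Let $i\to\infty$. ∎

### Lower bounds

In all constructions, $Z$ is uniform on $\mathcal B$, $a=0$, the conditional law of $X$ is symmetric, and $|\langle\alpha_Z,X\rangle|\le1/2$. The noise is independent of $(X,Z)$, with density $\phi(u)=2\cos^2(\pi u)$ on $[-1/2,1/2]$. Thus $|Y|\le1$ and the first two components of $F$ vanish.

Since $\|(\sqrt\phi)'\|_{L^2}=\pi$, two translates of $\phi$ at distance $v$ have squared Hellinger distance at most $\pi^2v^2$. Squared Hellinger distance is subadditive over independent observations, and the Hellinger distance dominates total variation. The letter $c_0$ denotes a sufficiently small constant.

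*Lower bound in Theorem 2.1.* Let $D=(s+1)(2p+b)+s-p$, and let $j_n$ be the largest integer with $2^{j_nD}\le n^s$. Put
$$\mathcal J=\{0\}\ \text{ if }s<p,\qquad\mathcal J=\{0,\dots,j_n\}\ \text{ if }s=p,\qquad\mathcal J=\{j_n\}\ \text{ if }s>p.$$
For $j\in\mathcal J$ let $I_j=\{2^j,\dots,2^{j+1}-1\}$ and
$$h_j=\big(2^{j(p+1)}/n\big)^{1/(\tau+d)}\le1,\qquad\sigma_j=c_02^{jp}h_j^\tau,\qquad\rho_j=c_02^{-j(p+1/2)}.$$

Independently of $Z$, let $X$ take each of the values $\pm e_k$, $k\in I_j$, with probability $\sigma_j/2$, and let $X=0$ otherwise. We have $2^{jb}\sigma_j=c_0(2^{jD}/n^s)^{1/(s+1)}$, so $\sum_j2^{jb}\sigma_j\le Cc_0$. Hence this defines a law, and (H.5) holds because
$$\sum_{k>K}\lambda_k\le\sum_{j:\,2^{j+1}>K}2^j\sigma_j\le Cc_0K^{1-b}.$$

Let $g:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. For signs $\xi=(\xi_k)$ set
$$\alpha_u^\xi=\sum_{j\in\mathcal J}\rho_j\,g\Big(\frac{u-z}{h_j}\Big)\sum_{k\in I_j}\xi_ke_k .$$
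Block $j$ has squared norm at most $c_0^24^{-pj}$, and several blocks occur only when $p>0$. So (H.4) holds.

The only nonconstant component of $F$ is
$$\mathbb E(XY|Z=u)=c_0^2\sum_{j\in\mathcal J}h_j^\tau\,g\Big(\frac{u-z}{h_j}\Big)\,2^{-j/2}\sum_{k\in I_j}\xi_ke_k .$$
Only terms with $h_j<2|u-z|$ differ from their value at $z$, and the $h_j$ form a geometric sequence. Hence $\|F(u)-F(z)\|\le Cc_0^2|u-z|^\tau$, which gives (H.3).

Changing one sign $\xi_k$, $k\in I_j$, affects an observation only if $X=\pm e_k$ and $|Z-z|\le h_j$. The squared Hellinger distance between the two samples is at most
$$4\pi^2n\,\sigma_j\rho_j^2h_j^d=4\pi^2c_0^3\le1/4.$$
We now use Assouad's argument (see Tsybakov, 2009, Chapter 2). The loss is
$$\sum_{j\in\mathcal J}\sum_{k\in I_j}\sigma_j\big(\langle\widetilde\alpha,e_k\rangle-\rho_j\xi_k\big)^2.$$
Average over $\xi$, pair the sign vectors that differ only at $k$, and use $(v-\rho)^2+(v+\rho)^2\ge2\rho^2$. Since paired laws are within total variation $1/2$,
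$$\max_\xi\mathbb E\|\widetilde\alpha-\alpha_z^\xi\|_z^2\ge\frac12\sum_{j\in\mathcal J}2^j\sigma_j\rho_j^2=\frac{c_0^3}2\,n^{-s/(s+1)}\sum_{j\in\mathcal J}2^{j(s-p)/(s+1)}.\tag{12}$$
As $2^{j_n}\asymp n^{s/D}$, the right side is of order $\psi(n)$ in each of the three cases.

If $s\ne p$ there is only one block. Replace its $e_k$ by the orthonormal functions $2^{j/2}\varphi(2^jt-k+2^j)$, where $\varphi$ is smooth, supported in $(0,1)$ and of unit norm. These have disjoint supports, so the slopes have Hölder norm of order $p$ at most $Cc_0$. The rest of the proof is unchanged. ∎

Two remarks connect this construction with the hypotheses of Cardot and Sarda. First, $\Gamma_z$ can be made injective by giving sufficiently small probabilities to the unused basis directions, and (12) is unaffected.

Second, for $\tau\le1$ the moments are $\tau$-Hölder on all of $\mathcal B$. Indeed, at any $u\neq z$, a bounded number of terms have a nonzero derivative, and these have $h_j\asymp|u-z|$. So $\|\nabla F(u)\|\le C|u-z|^{\tau-1}$. Use this bound when $|u-u'|\le|u-z|/2$, and the bound at $z$ otherwise.

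*Proof of Proposition 2.3.* (a) Since $Z\in\mathcal B$ in our constructions, we may assume $h=h_n\le1$.

First let $X=\pm e_1$ with total probability $c_0h^\tau$, and $X=0$ otherwise, independently of $Z$. Take
$$\alpha_u^\pm=\pm\tfrac12\cos\big(\pi\min(1,|u-z|/h)^d\big)\,e_1.$$
The cosine differs from $1$ by at most $C(|u-z|/h)^\tau$, so both laws belong to $\mathcal P$. Given $|Z-z|\le h$, the variable $(|Z-z|/h)^d$ is uniform, so the cosine has a symmetric law. The data used by $\widetilde\alpha$ therefore have the same law under both signs. The maximal risk is at least $c_0h^\tau/4$.

Next use the construction leading to (12) with $g\equiv1$ and a single block, with $\sigma_j=c_02^{-jb}$. Let $j\ge0$ be the least integer with $2^{j(2p+b+1)}\ge nh^d$. For the data used by $\widetilde\alpha$, a change of one sign gives squared Hellinger distance at most $4\pi^2nh^d\sigma_j\rho_j^2\le1/4$. The maximal risk is thus at least
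$$c\,2^{-j(2p+b)}\ge c\,(1+nh^d)^{-(2p+b)/(2p+b+1)}.$$
For every $h$, the larger of the two bounds is at least $cn^{-\gamma_0}$.

(b) Let $\sigma=n^{-2/3}$. Given $Z=u$, let $X=\pm e_1$ with total probability $c_0\{\sigma+(u-z)^2\}$, and $X=0$ otherwise. Take
$$\alpha_u^\pm=\pm\frac{\sigma}{2\{\sigma+(u-z)^2\}}\,e_1.$$
Then $\mathbb E(XY|Z=u)$ is constant and $\mathbb E(X\otimes X|Z=u)$ is quadratic. Both laws belong to $\mathcal P$. The squared Hellinger distance between the samples is at most
$$Cc_0\,n\int_{\mathbb R}\frac{\sigma^2\,du}{\sigma+u^2}\le Cc_0\,n\sigma^{3/2}\le1/4.$$
The two-point case of the preceding argument gives a risk of at least $c_0\sigma/8$. ∎

*Proof of Proposition 3.2.* The obstruction is akin to that of Bakushinskii (1984) for inverse problems with unknown noise level. Suppose that such estimators $\widetilde\alpha_n$ exist.

Let $X=\sum_k2^{-k}\xi_ke_k$, where the $\xi_k$ are independent symmetric signs, independent of $Z$. Let $\beta_k=2^{k-1}e_k$. Then
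$$|\langle\beta_k,X\rangle|=\|\beta_k\|_z=1/2,\qquad\|\Gamma_z\beta_k\|=2^{-k-1}.$$

We construct laws $\mathbb P_k$ whose slope equals $\beta_k$ for $|u-z|\le h_k/2$. Start with $h_1=1$ and the constant slope $\beta_1$. Given $\mathbb P_k$, consistency provides $n_k>n_{k-1}$ with
$$\mathbb P_k\big(\|\widetilde\alpha_{n_k}-\beta_k\|_z<1/4\big)\ge3/4.$$
Choose $h_{k+1}<h_k/2$ with $n_kh_{k+1}^d\le1/4$. To obtain $\mathbb P_{k+1}$, change the slope only for $|u-z|<h_{k+1}$. Interpolate linearly in the radius from $\beta_k$ at $h_{k+1}$ to $\beta_{k+1}$ at $h_{k+1}/2$, and keep the value $\beta_{k+1}$ inside.

Let $\mathbb P_\infty$ have the limiting slope for $u\ne z$, and $\alpha_z=0$. Its conditional moments are continuous because $\Gamma_z\beta_k\to0$. Samples of size $n_k$ from $\mathbb P_\infty$ and $\mathbb P_k$ are within total variation $n_kh_{k+1}^d\le1/4$. Hence $\mathbb P_\infty(\|\widetilde\alpha_{n_k}\|_z>1/4)\ge1/2$ for every $k$, which contradicts consistency under $\mathbb P_\infty$. ∎

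## Bibliography

Bakushinskii, A.B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.*, **24**, 181-182.

Cai, T.T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.*, **34**, 2159-2179.

Cai, T.T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.*, **107**, 1201-1216.

Cardot, H. and Sarda, P. (2008). Varying-coefficient functional linear regression models. *Comm. Statist. Theory Methods*, **37**, 3186-3203.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.*, **37**, 35-72.

Fan, J. and Zhang, W. (1999). Statistical estimation in varying coefficient models. *Ann. Statist.*, **27**, 1491-1518.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, **6**, 135-170.

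Hall, P. and Horowitz, J.L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.*, **35**, 70-91.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454-466.

Matsui, H. (2021). Sparse varying-coefficient functional linear model. arXiv:2110.12599.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, **127**, 111-119.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679-1706.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389-434.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wu, Y., Fan, J. and Müller, H.G. (2010). Varying-coefficient functional linear regression. *Bernoulli*, **16**, 730-758.

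Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
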